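\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Wset}{\mathcal{W}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\Bpi}{\mathcal{B}_\pi}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\err}{\operatorname{err}}

\title{Reducing Infinite-Horizon Off-policy Estimation with Bounded\\ Density Ratios to Regression: How Sharp Must the Learner Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The long-term reward of a policy can be estimated from off-policy data by learning a stationary density ratio. Known guarantees for doing so need a rich critic class, a weight model closed under the dynamics, or a convex model. We show that a regression algorithm for the weight model is enough, and we determine how good that algorithm has to be. Suppose that transitions are i.i.d.\ from an unknown distribution and that the ratio is bounded above and below by constants. Suppose also that a learner satisfies a squared-loss oracle inequality over the model, with leading constant $1+\kappa$. We give a polynomial reduction to this learner when $\kappa\le c(1-\gamma)$ for discount factor $\gamma$, or $\kappa\le c/\tau^2$ for undiscounted problems with mixing time $\tau$. The model may be non-convex and misspecified, and the estimate inherits the learner's rate up to polynomial factors in the horizon. Both conditions are tight up to constants: beyond them, no reduction that accesses the model only through the learner reaches inverse-polynomial accuracy with polynomial resources. For discounted problems with a well-specified model, a smaller $\kappa$ also removes the need for a lower bound on the ratio.
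\end{abstract}

\section{Introduction}\label{sec:intro}

In many applications of reinforcement learning (RL), a new policy must be assessed from logs that other, often unknown, policies produced. Importance sampling over trajectories has a variance that can be exponential in the horizon. Liu et al.~\cite{liu18} avoid this ``curse of horizon'' by weighting single transitions with a ratio of stationary distributions.

Mousavi et al.~\cite{mousavi20} extended this approach to a \emph{black-box} setting, where the behavior is unknown, the data need not be stationary, and the reward is undiscounted. They fit a weight model, such as a neural network, so that the weighted data are nearly a fixed point of a backward flow operator. Two gaps remain between this line of work and ordinary supervised learning:
\begin{itemize}
\item The analysis in \cite{mousavi20} bounds a kernel loss, and not the error of the estimate. Later bounds on the error need structure beyond a good weight model: a critic class that is rich enough, closure of the model under the dynamics, or convexity. General neural network models provide none of these.
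\item The weights are typically defined by a special-purpose minimax or fixed-point problem. The ability to \emph{regress} on a model has not been known to imply the ability to use it for off-policy estimation.
\end{itemize}

In this paper we ask when regression is enough. A regression algorithm is usually judged by an oracle inequality: its squared error is at most $1+\kappa$ times that of the best function in the model, plus a vanishing remainder. We show that the answer is governed by $\kappa$. We assume i.i.d.\ transitions throughout and make three contributions:
\begin{itemize}
\item We reduce off-policy estimation to regression over an arbitrary weight model, when the ratio lies in $[1/C,C]$. For fixed $C$, it suffices that $\kappa$ be a small multiple of $1-\gamma$ in the discounted case, or of $1/\tau^2$ in the undiscounted case with mixing time $\tau$ (Theorem~\ref{thm:main}). For example, plain least squares over any finite well-specified model then gives the rate $n^{-1/2}$, up to logarithms.
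\item For discounted problems we also give a polynomial reduction that needs only an upper bound on the ratio and a model containing it. Here $\kappa$ must be polynomially small in the target accuracy as well (Theorem~\ref{thm:onesided}).
\item We prove that the orders $1-\gamma$ and $1/\tau^2$ cannot be improved by any reduction that sees the model only through the learner, already for $C=3$ (Theorem~\ref{thm:lower}). No complexity assumption is used.
\end{itemize}
Mousavi et al.\ remark that discounted problems reduce to undiscounted ones but not conversely. Our results give this a quantitative form: at the same horizon, the undiscounted problem needs a quadratically smaller $\kappa$.

We first review related work and fix the setting. We then derive the estimator, state its guarantees, and give two examples. Proofs are in the appendices.

\paragraph{Notation.}
For a distribution $Q$, the inner product and norm of $L^2(Q)$ are $\ip{\cdot}{\cdot}_Q$ and $\norm{\cdot}_Q$. We write $fQ$ for the measure with density $f$ with respect to $Q$. All functions are measurable. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants, and $\tilde O(\cdot)$ also hides logarithms.

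\section{Related works}\label{sec:related}

Most estimators of stationary ratios test the flow equation against a class of critics \cite{liu18,nachum19,mousavi20,zhang20,uehara20}. Their error bounds require the critics to contain the value function or the flow residuals of the candidates \cite{uehara20,uehara21}. Li and Jiang~\cite{li26} learn one weight per data point, using a realizable value class as the critic. Other methods apply the flow operator and project back onto the model \cite{hallak17,gelada19,wen20,huang23}. Their analyses rely on tabular or linear structure, or on the model being able to represent the iterates.

The closest work is the fitted occupancy-ratio evaluation of van der Laan and Kallus~\cite{fore26}. They showed that realizability of the ratio can replace both critics and completeness, because the flow operator contracts relative entropy and an information projection preserves the contraction. Their main results are for discounted problems, and they also treat an undiscounted analogue. The projection step requires a \emph{convex} class of bounded log-ratios. We assume nothing about the shape of the model, allow any learner with a sufficiently sharp oracle inequality, and prove a matching limit on the learner.

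Allowing $\kappa>0$ matters for non-convex models. On such models least squares does not in general have a fast remainder with leading constant one \cite{lee98}, but it does with any larger constant \cite{lecue12}. Separations between RL and regression oracles are known for exploration \cite{golowich24,rohatgi25}. Ours concerns the evaluation of one policy from data that cover it.

We borrow three ideas. The inequality $\E[h(x)/h(x')]\ge1$ for a stationary transition $(x,x')$ underlies the variational formula of Donsker and Varadhan~\cite{dv75}. Our inner loop refits residuals, as in $L_2$ boosting \cite{buhlmann03} and Bregman iteration \cite{osher05}. Our hard instance uses the fact that a non-reversible chain can mix quadratically faster than its reversible counterpart \cite{dhn00}.

\section{Problem Setting}\label{sec:setting}

Consider a Markov decision process (MDP) with state-action space $\Xset$, rewards $R(x)\in[0,1]$ and initial state distribution $p_0$. A target policy $\pi$ induces a Markov kernel $P_\pi$ on $\Xset$. The backward flow operator of \cite{mousavi20} maps a distribution $d$ to $\Bpi d=\int P_\pi(\cdot\,|\,x)\,d(\mathrm dx)$. We assume that it has a unique fixed point $d_\pi$ among distributions, and we wish to estimate
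\[
\rho_\pi:=\E_{d_\pi}[R].
\]
For a discount factor $\gamma<1$ we replace $P_\pi$ by $\gamma P_\pi+(1-\gamma)d_0$, where $d_0(s,a)=p_0(s)\pi(a|s)$. Then $\rho_\pi$ is the normalized discounted reward \cite[Appendix A]{mousavi20}.

The data are i.i.d.\ transitions $(x,r,x')$ with $x\sim\mu$, $r=R(x)$ and $x'\sim P_\pi(\cdot\,|\,x)$. They are obtained from logged transitions by drawing the next action from $\pi$ and, if $\gamma<1$, replacing $x'$ by a draw from $d_0$ with probability $1-\gamma$. The distribution $\mu$ is unknown and need not be stationary for any policy. We assume that $d_\pi=w_*\mu$ for a ratio $w_*\ge0$, and we put $\nu:=(\mu+\Bpi\mu)/2$.

We measure the horizon by a known number $\lambda\in(0,1]$ such that, for all bounded $h$,
\begin{equation}\label{eq:gap}
\lambda\Var_{d_\pi}(h)\le\E_\pi\big[(h(x)-h(x'))^2\big].
\end{equation}
Here $\E_\pi$ is over $x\sim d_\pi$ and $x'\sim P_\pi(\cdot\,|\,x)$. The mixing time $\tau$ is the least number of steps after which the chain is within $1/4$ of $d_\pi$ in total variation from every start. By Lemma~\ref{lem:gap}, we may take
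\begin{equation}\label{eq:twogaps}
\text{(discounted)}\quad\lambda=1-\gamma,\qquad\qquad\text{(undiscounted)}\quad\lambda=\frac1{4\tau^2}.
\end{equation}

Finally, let $\Wset$ be a \emph{weight model}, that is, any set of functions from $\Xset$ to an interval $I$. The interval will be $[1/C,C]$ or $[0,C]$, where $C\ge1$ is known.

\begin{defn}\label{def:learner}
A \emph{learner} for $\Wset$ takes a bound $Y\ge C$ and $m$ examples $(z,y)\in\Xset\times[-Y,Y]$, and returns a function $v:\Xset\to I$, not necessarily in $\Wset$. It has \emph{slack} $\kappa$ and \emph{remainder} $\err$ if the following holds for every $\delta\in(0,1)$. Whenever the examples are i.i.d., with $z\sim Q$ and $\eta(z)=\E[y\,|\,z]$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle}
\norm{v-\eta}_Q^2\le(1+\kappa)\inf_{f\in\Wset}\norm{f-\eta}_Q^2+\err(m,Y,\delta).
\end{equation}
\end{defn}

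\section{Black-box estimation by regression}\label{sec:bb}

Like \cite{mousavi20}, we estimate $\rho_\pi$ by a weighted average of observed rewards. Given a fitted weight function $\hat w$ and $m$ fresh transitions, let
\begin{equation}\label{eq:rhohat}
\hat\rho_\pi:=\frac{\sum_i\hat w(x_i)r_i}{\sum_i\hat w(x_i)}.
\end{equation}
If $0<\hat w\le2C$, then with probability at least $1-\delta$ (Lemma~\ref{lem:value}),
\begin{equation}\label{eq:value}
|\hat\rho_\pi-\rho_\pi|\le2\,\E_\mu|\hat w-w_*|+3C\sqrt{\log(4/\delta)/m}.
\end{equation}
Also $\E_\mu|\hat w-w_*|\le\sqrt2\norm{\hat w-w_*}_\nu$. It therefore suffices to estimate $w_*$.

\subsection{Labels from the flow equation}

No label with conditional mean $w_*$ is available. However, any candidate $w$ that is bounded and bounded away from zero yields labels that point from $w$ toward $w_*$. Take a transition $(x,x')$ and the starting point $\tilde x$ of another transition. A \emph{flow example} for $w$ is
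\begin{equation}\label{eq:flow}
(z,\xi)=\begin{cases}\big(x',\ 2w(x)/w(x')\big)&\text{with probability }1/2,\\[2pt]\big(\tilde x,\ -2w(x)\big)&\text{with probability }1/2.\end{cases}
\end{equation}
The input $z$ has law $\nu$ for every $w$. The regression function $g_w(z):=\E[\xi\,|\,z]$ satisfies
\begin{equation}\label{eq:field}
\ip{g_w}{v}_\nu=\E\Big[\frac{w(x)}{w(x')}\,v(x')\Big]-\E_\mu[w]\,\E_\mu[v].
\end{equation}
When $\E_\mu w=1$, this is the flow residual $\Bpi(w\mu)-w\mu$ tested against $v/w$. The division by $w$ is what removes the critic class: with it, the single test function $v=w_*$ detects every wrong candidate.

\subsection{Black-box estimator with residual refitting}

We would like to move $w$ in the direction $g_w$. This function can be far from $\Wset$, so the learner cannot be expected to recover it. We only need its component along $w_*-w$, and we extract that by fitting residuals repeatedly.

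The parameters are a scale $t$, integers $J,K,m$, and a floor $\phi\ge0$. Start from $u_0\equiv1$. In round $k=0,\dots,K-1$, put $w_k=u_k+\phi$ and $a_0\equiv0$. For $j=0,\dots,J-1$, draw $m$ fresh flow examples for $w_k$, and let $v_j$ be the learner's output on the labels
\begin{equation}\label{eq:labels}
y=u_k(z)+t\,\xi-a_j(z).\qquad\text{Then set}\quad a_{j+1}=a_j+v_j-u_k.
\end{equation}
The round ends with the update
\begin{equation}\label{eq:update}
u_{k+1}=u_k+\frac1{4J}\sum_{j=0}^{J-1}p_j\,a_j,\qquad p_j:=\frac{2(J-j)}{J(J+1)}.
\end{equation}
The $p_j$ sum to one, and each $a_j$ is a sum of fewer than $J$ terms $v_i-u_k$. So $u_{k+1}$ is a convex combination of $u_k$ and the $v_i$, and it takes values in $I$. The estimator makes $KJ$ calls to the learner and uses $(2KJ+1)m$ transitions. Appendix~\ref{app:code} gives pseudo-code.

\subsection{Theoretical Analysis}

\paragraph{Identification.}
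Let $\Phi(w):=\ip{g_w}{w_*-w}_\nu$. The first theorem shows that this correlation controls both the error of $w$ and the size of $g_w$.

\begin{thm}\label{thm:angle}
\textup{(a)} If $w$ and $w_*$ take values in $[1/C,C]$, then
\[
\norm{g_w}_\nu^2\le8C^5\,\Phi(w)\qquad\text{and}\qquad\norm{w-w_*}_\nu^2\le\frac{2C^7}{\lambda}\,\Phi(w).
\]
\textup{(b)} If $\gamma<1$, $w_*$ takes values in $[0,C]$, and $w$ is bounded and bounded away from zero, then
\[
\big(\E_\mu|w-w_*|\big)^2\le\frac3{1-\gamma}\,\Phi(w).
\]
\end{thm}

By part (a), the squared cosine between $g_w$ and $w_*-w$ is at least $\lambda/(16C^{12})$. Roughly speaking, a learner with slack $\kappa$ may ignore a direction only if its squared cosine with the labels is at most $\kappa$. This explains the condition in our main result.

\paragraph{Generalization.}
Let $\varepsilon_\Wset:=\inf_{f\in\Wset}\norm{f-w_*}_\nu$ be the approximation error of the model.

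\begin{thm}\label{thm:main}
Suppose that $w_*$ takes values in $I=[1/C,C]$ and that \eqref{eq:gap} holds. Set
\[
\phi=0,\qquad t=4C^7/\lambda,\qquad J=\lceil80C^{12}/\lambda\rceil.
\]
Let $\Wset$ be any weight model with a learner of slack $\kappa\le1/(5J)$. Then, with probability at least $1-KJ\delta$, the function $\hat w=u_K$ satisfies
\[
\norm{\hat w-w_*}_\nu^2\le C^2e^{-K/(4J)}+6J\,\varepsilon_\Wset^2+\err(m,2JC,\delta).
\]
\end{thm}

The last term is the learner's own remainder, at a polynomially larger label scale. For fixed $C$, the approximation error $\varepsilon_\Wset$ is multiplied by a factor of order $\lambda^{-1/2}$, and the first term falls below $\epsilon^2$ after order $\lambda^{-2}\log(1/\epsilon)$ calls. By \eqref{eq:twogaps}, the permitted slack has order $1-\gamma$ or $1/\tau^2$.

With discounting, the ratio may also vanish on part of the data.

\begin{thm}\label{thm:onesided}
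Suppose that $\gamma<1$, $I=[0,C]$ and $w_*\in\Wset$. For $\epsilon\in(0,1)$, set
\[
\phi=\frac{(1-\gamma)\epsilon^2}{12C},\qquad t=\frac{3C}{2\phi},\qquad J=\Big\lceil\frac{30C^2}{\phi^4}\Big\rceil,\qquad K=4J.
\]
Suppose that the learner has slack $\kappa\le1/(2J)$ and that $\err(m,2JC,\delta)\le C^2$. Then, with probability at least $1-KJ\delta$, the average $\hat w=K^{-1}\sum_{k<K}w_k$ satisfies $\E_\mu|\hat w-w_*|\le\epsilon$.
\end{thm}

\paragraph{Optimality.}
A \emph{reduction with budget $N$} is a randomized procedure that sees $N$ transitions and calls the learner adaptively, on at most $N$ examples in total. It may choose the examples arbitrarily, it receives each fitted function in full, and its computation is unlimited. It may know $\Xset$, $\pi$, $p_0$, $\mu$, and the learner's slack and remainder. It has no other access to $\Wset$.

\begin{thm}\label{thm:lower}
There are absolute constants $A,c>0$ with the following property. Let $T=\tau$ in the undiscounted case and $T=(1-\gamma)^{-1/2}$ in the discounted case, and suppose that $T\ge A$. For every $N$ there is a finite family of instances, each consisting of
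\begin{itemize}
\item a finite MDP and a data distribution with $1/3\le w_*\le3$, and with mixing time at most $\tau$ in the undiscounted case;
\item a model $\Wset$ containing $w_*$, with $I=[1/3,3]$;
\item a learner for $\Wset$ with slack $A/T^2$ and remainder $Y^2\big(T\log(4N/\delta)\big)^Am^{-1/5}$,
\end{itemize}
such that every reduction with budget $N$ has $|\hat\rho_\pi-\rho_\pi|\ge c/T$ with probability at least $1/3$ on some instance.
\end{thm}

The remainder here is only polylogarithmic in $N$. If the slack were a sufficiently small multiple of $1/T^2$, Theorem~\ref{thm:main} would reach any accuracy $\epsilon$ with budget $\mathrm{poly}(T,\log N,1/\epsilon)$. With slack $A/T^2$, the exponentially larger budget $N$ does not reach accuracy $c/T$. The critical slack for polynomial reductions is therefore
\[
\Theta(1-\gamma)\quad\text{(discounted)},\qquad\qquad\Theta(1/\tau^2)\quad\text{(undiscounted)},
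\]
for every fixed $C\ge3$. In particular, a learner that is only guaranteed to solve well-specified regression is not enough. The theorem does not apply to algorithms that inspect a description of $\Wset$.

\section{Examples}\label{sec:examples}

\subsection{Least Squares}

For a finite model, least squares has slack $\kappa$ and remainder $O\big(Y^2\log(|\Wset|/\delta)/(\kappa m)\big)$, for every $\kappa\in(0,1]$ (Lemma~\ref{lem:erm}). Taking $\kappa=1/(5J)$ and $K=\lceil8J\log(C/\epsilon)\rceil$ in Theorem~\ref{thm:main}, and using \eqref{eq:value}, gives the following.

\begin{cor}
Let $\Wset$ be finite, let $w_*$ and all members of $\Wset$ take values in $[1/C,C]$, and let $J=\lceil80C^{12}/\lambda\rceil$. Using $\tilde O(J^2)$ least-squares fits over $\Wset$ and $\tilde O\big(C^2J^5\log(2|\Wset|/\delta)/\epsilon^2\big)$ transitions, the estimator satisfies $|\hat\rho_\pi-\rho_\pi|=O(\sqrt J\,\varepsilon_\Wset+\epsilon)$ with probability at least $1-\delta$.
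\end{cor}

For an infinite model, let $\mathcal R_m(\Wset)$ be its worst-case Rademacher complexity. By the usual uniform deviation bound \cite{bm02}, least squares has slack $0$ and remainder $O\big(Y\mathcal R_m(\Wset)+Y^2\sqrt{\log(2/\delta)/m}\big)$. Under the assumptions of Theorem~\ref{thm:main}, Rademacher complexity, which bounds the kernel loss in \cite{mousavi20}, thus bounds the statistical error of the estimate itself.

\subsection{Toy Example}\label{sec:toy}

The following chain is the core of Theorem~\ref{thm:lower}. An agent waits at position $0$ and leaves with probability $1/L$ at each step. It then visits positions $1,\dots,L-1$ in order and returns to $0$. The chain mixes in $O(L)$ steps. Let the ratio rise linearly on the first half of the loop and fall on the second half.

For the candidate $w\equiv1$, the error $w_*-w$ is shaped like a tent, and $g_w$ is essentially the slope of the tent. The tent and its slope have cosine $O(1/L)$. A learner with slack of order $1/L^2$ may therefore keep answering with the constant $1$. In Appendix~\ref{app:lower} we hide the positions inside a large state space, and show that no other labels available to a reduction do better.

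\section{Conclusions}

For i.i.d.\ transitions and ratios bounded above and below, we reduced black-box off-policy estimation to regression over an arbitrary weight model. We also found, up to constants, the largest slack that such a reduction can tolerate. The reduction is efficient relative to the learner, whose own cost depends on the model. We have not optimized the powers of $C$ and $1/\lambda$ in the sample size. It remains open to determine the critical slack when the ratio can vanish, and to treat dependent data.

\appendix

\section{Three Standard Facts}

\begin{lem}\label{lem:gap}
Inequality \eqref{eq:gap} holds with the values of $\lambda$ in \eqref{eq:twogaps}.
\end{lem}
\begin{proof}
If $\gamma<1$, then with probability $1-\gamma$ the point $x'$ is drawn independently of $x$. This event contributes at least $(1-\gamma)\Var_{d_\pi}(h)$ to the right side of \eqref{eq:gap}.

For the second case, let $x_0,x_1,\dots$ be the stationary chain and $M$ a median of $h$ under $d_\pi$. Given $x_0$, each of the events $h(x_\tau)\le M$ and $h(x_\tau)\ge M$ has probability at least $1/4$. Hence
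\[
\E(h(x_0)-h(x_\tau))^2\ge\tfrac14\E(h(x_0)-M)^2\ge\tfrac14\Var_{d_\pi}(h).
\]
By the triangle inequality in $L^2$, the left side is at most $\tau^2\,\E_\pi(h(x)-h(x'))^2$.
\end{proof}

\begin{lem}\label{lem:value}
If $0<\hat w\le2C$, then \eqref{eq:value} holds with probability at least $1-\delta$.
\end{lem}
\begin{proof}
Write $\hat\E$ for the sample mean. Then $\hat\rho_\pi-\rho_\pi=(\hat\E[\hat wR]-\E_\mu[w_*R])+\hat\rho_\pi(\E_\mu w_*-\hat\E\hat w)$, and $\hat\rho_\pi\in[0,1]$. By Hoeffding's inequality, with probability at least $1-\delta$ both differences are at most $\E_\mu|\hat w-w_*|+2C\sqrt{\log(4/\delta)/(2m)}$ in absolute value.
\end{proof}

\begin{lem}\label{lem:erm}
For finite $\Wset$ and $\kappa\in(0,1]$, least squares has slack $\kappa$ and remainder $O\big(Y^2\log(|\Wset|/\delta)/(\kappa m)\big)$.
\end{lem}
\begin{proof}
Let $e_f=\norm{f-\eta}_Q^2$, let $f^\circ$ minimize it over $\Wset$, and put $l=Y^2\log(|\Wset|/\delta)/m$. The variable $(y-f(z))^2-(y-f^\circ(z))^2$ has mean $e_f-e_{f^\circ}$. Its absolute value is at most $4Y|f(z)-f^\circ(z)|\le4Y^2$, so its second moment is at most $32Y^2(e_f+e_{f^\circ})$. For the least-squares fit $v$, its sample mean is nonpositive. Bernstein's inequality and a union bound give, with probability at least $1-\delta$,
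\[
e_v-e_{f^\circ}\le8\sqrt{(e_v+e_{f^\circ})\,l}+O(l)\le\tfrac\kappa3(e_v+e_{f^\circ})+O(l/\kappa).
\]
Rearrange, using $(3+\kappa)/(3-\kappa)\le1+\kappa$.
\end{proof}

\section{Proof of Theorem~\ref{thm:angle}}

Let $\bar w=\E_\mu w$ and $G=\E[w(x)w_*(x')/w(x')]-1$, where $(x,x')$ is a data transition. By \eqref{eq:field}, $\ip{g_w}{w_*}_\nu=G+1-\bar w$ and $\ip{g_w}{w}_\nu=\bar w-\bar w^2$. Therefore
\begin{equation}\label{eq:phi}
\Phi(w)=G+(1-\bar w)^2.
\end{equation}
On the set $\{w_*>0\}$ define $h=w/w_*$, and put $\beta=h(x)/h(x')$. In both parts, $h$ is bounded away from zero and $\E_{d_\pi}h\le\bar w$, so $\log h$ is $d_\pi$-integrable. Stationarity then gives $\E_\pi\log\beta=0$. Splitting the expectation in $G$ according to whether $w_*(x)>0$, we obtain
\begin{equation}\label{eq:G}
G=\E_\pi[\beta-1-\log\beta]+\E\Big[\mathbf 1\{w_*(x)=0\}\,\frac{w(x)w_*(x')}{w(x')}\Big].
\end{equation}
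Both integrands are nonnegative.

\paragraph{Part (a).}
Here the second term of \eqref{eq:G} vanishes, and $C^{-2}\le h\le C^2$. Since $\beta-1-\log\beta=\int_1^\beta(s-1)s^{-1}\mathrm ds$,
\[
\beta-1-\log\beta\ge\frac{(\beta-1)^2}{2\max(\beta,1)}=\frac{(h(x)-h(x'))^2}{2h(x')\max(h(x),h(x'))}.
\]
Both denominators are at most $2C^4$, so
\begin{equation}\label{eq:two}
\E_\pi(\beta-1)^2\le2C^4G,\qquad\E_\pi(h(x)-h(x'))^2\le2C^4G.
\end{equation}

Let $\bar\beta(x')=\E_\pi[\beta\,|\,x']$. The first term of \eqref{eq:field} equals $\E_\pi[\beta\,v(x')/w_*(x')]=\E_\mu[\bar\beta v]$. Thus $\ip{g_w}{v}_\nu=\ip{\bar\beta-\bar w}{v}_\mu$. Since $\mu\le2\nu$, taking $v=g_w$ gives $\norm{g_w}_\nu^2\le2\norm{\bar\beta-\bar w}_\mu^2$. Using $\mu\le Cd_\pi$, Jensen's inequality, \eqref{eq:two} and \eqref{eq:phi},
\[
\norm{g_w}_\nu^2\le4C\,\E_\pi(\beta-1)^2+4(1-\bar w)^2\le8C^5\Phi(w).
\]

Next, $\mu\le Cd_\pi$ implies $\Bpi\mu\le Cd_\pi$, and hence $\nu\le Cd_\pi$. Also $\E_{d_\pi}h=\bar w$. By \eqref{eq:gap} and \eqref{eq:two},
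\[
\norm{w-w_*}_\nu^2\le C^3\,\E_{d_\pi}(h-1)^2=C^3\big(\Var_{d_\pi}(h)+(1-\bar w)^2\big)\le\frac{2C^7}\lambda\Phi(w).
\]

\paragraph{Part (b).}
In \eqref{eq:G}, keep only the component $(1-\gamma)d_0$ of the kernel. Since $(1-\gamma)d_0\le d_\pi$, the function $h$ is defined $d_0$-almost everywhere. The measure $w\mu$ gives mass $\bar w-\E_{d_\pi}h$ to $\{w_*=0\}$. Adding the two terms,
\[
G\ge(1-\gamma)\,\E_{x'\sim d_0}\Big[\frac{\bar w}{h(x')}-1+\log h(x')-\E_{d_\pi}\log h\Big]\ge(1-\gamma)\big(\log\bar w-\E_{d_\pi}\log h\big),
\]
where we used $s-1\ge\log s$. The last bracket is $\mathrm{KL}(d_\pi\,\|\,w\mu/\bar w)$. By Pinsker's inequality,
\[
\E_\mu|w-w_*|\le|1-\bar w|+\E_\mu|w/\bar w-w_*|\le|1-\bar w|+\sqrt{2G/(1-\gamma)}.
\]
The claim follows from the Cauchy--Schwarz inequality and \eqref{eq:phi}. \qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:onesided}}

Both proofs rest on a deterministic inequality for one round. It makes no reference to the geometry of $\Wset$.

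\begin{lem}\label{lem:round}
Let $\Delta,b_0,\dots,b_J$ be vectors in a Hilbert space and let $\zeta\ge0$. Suppose that
\begin{equation}\label{eq:rec}
\norm{b_{j+1}}^2\le\Big(1+\frac1{2J}\Big)\norm{b_j-\Delta}^2+\zeta\qquad(0\le j<J).
\end{equation}
Put $s=1/(4J)$ and $\bar a=\sum_{j<J}p_j(b_0-b_j)$, with $p_j$ as in \eqref{eq:update}. Then
\[
\norm{\Delta-s\bar a}^2\le\norm\Delta^2+s\big(10s\norm{b_0}^2-2\ip{b_0}{\Delta}+\norm\Delta^2+\zeta\big).
\]
\end{lem}
\begin{proof}
Divide \eqref{eq:rec} by $1+1/(2J)$ and expand the square. This gives
\[
\Big(1-\frac1{2J}\Big)\norm{b_{j+1}}^2-\norm{b_j}^2\le-2\ip{b_j}{\Delta}+\norm\Delta^2+\zeta.
\]
Define
\[
M=\frac{J(J+1)}2,\qquad\bar b=\sum_{j<J}p_jb_j,\qquad\Sigma=\sum_{j=1}^J\norm{b_j}^2,\qquad V=-2\ip{\bar b}{\Delta}+\norm\Delta^2+\zeta.
\]
Multiply the $j$th inequality by $J-j$ and sum. Since $\sum_{j<J}(J-j)(\norm{b_{j+1}}^2-\norm{b_j}^2)=\Sigma-J\norm{b_0}^2$, we get $\Sigma/2\le J\norm{b_0}^2+MV$. By convexity,
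\[
M\norm{\bar b}^2\le J\norm{b_0}^2+J\Sigma\le(J+2J^2)\norm{b_0}^2+2JMV,
\]
so $\norm{\bar b}^2\le4\norm{b_0}^2+2JV$. As $\bar a=b_0-\bar b$, it follows that $\norm{\bar a}^2\le10\norm{b_0}^2+4JV$. Hence
\[
\norm{\Delta-s\bar a}^2\le\norm\Delta^2-2s\ip{\bar a}{\Delta}+10s^2\norm{b_0}^2+sV.
\]
Substitute $V=2\ip{\bar a}{\Delta}-2\ip{b_0}{\Delta}+\norm\Delta^2+\zeta$. The two terms containing $\bar a$ cancel.
\end{proof}

We apply the lemma in $L^2(\nu)$. In round $k$, write $g_k=g_{w_k}$, $\Delta_k=w_*-u_k$ and $b_j=tg_k-a_j$. Given the past, the examples in call $j$ are i.i.d.\ with input law $\nu$ and regression function $\eta_j=u_k+b_j$. Therefore
\[
\eta_j-v_j=b_{j+1},\qquad\eta_j-w_*=b_j-\Delta_k,\qquad\Delta_{k+1}=\Delta_k-s\bar a.
\]
So whenever \eqref{eq:rec} holds throughout round $k$,
\begin{equation}\label{eq:step}
\norm{\Delta_{k+1}}_\nu^2\le\norm{\Delta_k}_\nu^2+s\big(10st^2\norm{g_k}_\nu^2-2t\ip{g_k}{\Delta_k}_\nu+\norm{\Delta_k}_\nu^2+\zeta\big).
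\end{equation}

The labels in \eqref{eq:labels} satisfy $|y|\le JC+t|\xi|$. We have $|\xi|\le2C^2$ in Theorem~\ref{thm:main} and $|\xi|\le4C/\phi$ in Theorem~\ref{thm:onesided}. In both cases $t|\xi|\le J$, so $Y=2JC$ is a valid label bound. With probability at least $1-KJ\delta$, all calls satisfy \eqref{eq:oracle}. We work on this event.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By the triangle inequality and Young's inequality,
\[
\inf_{f\in\Wset}\norm{f-\eta_j}_\nu^2\le\Big(1+\frac1{5J}\Big)\norm{w_*-\eta_j}_\nu^2+(1+5J)\,\varepsilon_\Wset^2.
\]
Since $\kappa\le1/(5J)$ and $J\ge80$, we have $(1+\kappa)(1+\frac1{5J})\le1+\frac1{2J}$ and $(1+\kappa)(1+5J)\le6J$. Thus \eqref{eq:rec} holds with $\zeta=6J\varepsilon_\Wset^2+\err(m,2JC,\delta)$.

Here $w_k=u_k$ takes values in $[1/C,C]$, and $\ip{g_k}{\Delta_k}_\nu=\Phi(w_k)$. Our parameters satisfy $10st\le1/(8C^5)$. Theorem~\ref{thm:angle}(a) therefore gives
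\[
10st^2\norm{g_k}_\nu^2\le t\,\Phi(w_k),\qquad t\,\Phi(w_k)\ge2\norm{\Delta_k}_\nu^2.
\]
So \eqref{eq:step} yields $\norm{\Delta_{k+1}}_\nu^2\le(1-s)\norm{\Delta_k}_\nu^2+s\zeta$. Iterating from $\norm{\Delta_0}_\nu\le C$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
Since $w_*\in\Wset$, \eqref{eq:rec} holds with $\zeta=C^2$. Also $\norm{\Delta_k}_\nu\le C$ and $\norm{g_k}_\nu\le4C/\phi$. Summing \eqref{eq:step} over $k<K$ and using $sK=1$,
\[
\frac1K\sum_{k<K}\ip{g_k}{\Delta_k}_\nu\le\frac{3C^2}{2t}+\frac{80stC^2}{\phi^2}=C\phi+\frac{30C^3}{J\phi^3}\le2C\phi.
\]
By \eqref{eq:field}, $\ip{g_k}{1}_\nu\ge-\E_\mu w_k\ge-2C$. Hence
\[
\Phi(w_k)=\ip{g_k}{\Delta_k}_\nu-\phi\ip{g_k}{1}_\nu\le\ip{g_k}{\Delta_k}_\nu+2C\phi,
\]
and the average of $\Phi(w_k)$ is at most $4C\phi$. By convexity and Theorem~\ref{thm:angle}(b), $(\E_\mu|\hat w-w_*|)^2\le12C\phi/(1-\gamma)=\epsilon^2$.
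\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $L=\lfloor T/5\rfloor-1$. By the choice of $A$, we may assume that $L$ exceeds any given absolute constant. The MDP has one action, so the data are off-policy through $\mu\ne d_\pi$. In this appendix $\Bop$ is the flow operator \emph{without} restarts. In the discounted case we take $p_0=\mu$ and give the reduction the transitions without restarts. It can add the restarts itself.

\subsection{The chain of types}

Let the position $k\in\{0,\dots,L-1\}$ move as in Section~\ref{sec:toy}. Its stationary law gives mass $L/(2L-1)$ to $0$ and $1/(2L-1)$ to every other position. Define
\[
\omega(k)=c_L\Big(1+\frac{\min(k,L-k)}L\Big),\qquad f(k)=\omega(k)-1,
\]
where $c_L\in[2/3,1]$ makes the stationary mean of $1/\omega$ equal to one. Then $2/3\le\omega\le3/2$.

Fix a sign $b\in\{\pm1\}$. After each step, toss a fresh coin $\sigma\in\{\pm1\}$ with mean $bf(k)/L$, where $k$ is the new position. The reward is $(1+\sigma)/2$. The \emph{type} $\ell=(k^-,\sigma^-,k,\sigma)$ records the previous and current positions and coins. Types form a Markov chain on a set $\Lambda$ of size $4(L+1)$. Let $d$ be its stationary law, and define the distribution $\mu(\ell)=d(\ell)/\omega(k)$.

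A type determines the previous position, so $\Bop\mu(\ell)=d(\ell)/\omega(k^-)$. Writing $\chi=\omega(k)/\omega(k^-)-1$, we have
\begin{equation}\label{eq:facts}
\Bop\mu=(1+\chi)\mu,\qquad|\chi|\le1/L,\qquad\E_\mu\chi=\E_\mu f=\E_\mu\sigma=0.
\end{equation}
Under $\mu$, given $(k^-,k)$, the coins $\sigma^-$ and $\sigma$ are independent, with means at most $1/(2L)$ in absolute value. The sets $\{k=0\}$ and $\{L/4\le k\le3L/4\}$ each have $\mu$-mass $\Omega(1)$, and $f$ differs between them by at least $1/6$. Hence $\norm f_\mu=\Omega(1)$.

From any start, the position at time $L$ is $0$ with probability at least $(1-1/L)^L\ge1/4$. On that event, the law of the type at time $L+1$ does not depend on the start. So the total variation distance to $d$ after $i$ steps is at most $(3/4)^{\lfloor i/(L+1)\rfloor}$, and the mixing time is at most $5(L+1)\le T$.

In the undiscounted case, $w_*=\omega$. In the discounted case, $w_*=(1-\gamma)\sum_{i\ge0}\gamma^i\,\Bop^i\mu/\mu$. The bounds $\frac23d\le\mu\le\frac32d$ are preserved by $\Bop$, so each ratio $\Bop^i\mu/\mu$ lies in $[4/9,9/4]$. Together with the total variation bound, this gives $\norm{\Bop^i\mu/\mu-\omega}_\mu^2=O\big((3/4)^{\lfloor i/(L+1)\rfloor}\big)$. Summing the square roots gives $\norm{w_*-\omega}_\mu=O((1-\gamma)L)$. In both cases, then,
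\begin{equation}\label{eq:close}
1/3\le w_*\le3,\qquad\norm{w_*-\omega}_\mu=O(1/L).
\end{equation}
Under $d$ and under each $\Bop^i\mu$, the coin $\sigma$ has mean $bf(k)/L$ given $k$. Therefore
\begin{equation}\label{eq:valuegap}
\rho_\pi=\frac12+\frac b{2L}\E_\mu[w_*f],\qquad\text{where}\quad\E_\mu[w_*f]\ge\norm f_\mu^2-O(1/L)=\Omega(1).
\end{equation}

\subsection{The available labels are nearly orthogonal to the ratio}

Given the reward of a transition, the type of its starting point has law $(1\pm\sigma)\mu$, and the type of its endpoint has law $(1\pm\sigma^-)(1+\chi)\mu$. Let $\mathcal Q$ consist of these four laws and $\mu$.

\begin{lem}\label{lem:cos}
There is $\kappa_0=O(1/L^2)$, with $\kappa_0\le1$, for which the following holds. Let $q_1,\dots,q_n\in\mathcal Q$ and $y_1,\dots,y_n\in\mathbb R$. Draw $i$ uniformly and then $\ell\sim q_i$. Let $q$ be the law of $\ell$ and $\psi(\ell)=\E[y_i\,|\,\ell]$. Then
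\[
\norm{\psi-1}_q^2\le(1+\kappa_0)\norm{\psi-w_*}_q^2.
\]
\end{lem}
\begin{proof}
The function $D=(\psi-1)q/\mu=n^{-1}\sum_i(y_i-1)q_i/\mu$ has the form
\[
D=c_1+c_2\sigma+(c_3+c_4\sigma^-)(1+\chi).
\]
Its conditional variance given $(k^-,k)$ is at least $(c_2^2+c_4^2)/4$, so $|c_2|,|c_4|\le2\norm D_\mu$. Since $\E_\mu\chi=0$,
\[
|c_3|\,\norm\chi_\mu\le\norm{c_1+c_3(1+\chi)}_\mu\le\norm D_\mu+|c_2|+2|c_4|\le7\norm D_\mu.
\]
Stationarity gives $\E_d\log(1+\chi)=0$. Hence $\E_\mu[\chi f]=\E_\mu[\chi\omega]=\E_d[\chi-\log(1+\chi)]$, which lies between $0$ and $\E_d\chi^2\le\frac3{2L}\norm\chi_\mu$. Also $|\E_\mu[\sigma f]|$ and $|\E_\mu[\sigma^-(1+\chi)f]|$ are at most $1/L$, and $\E_\mu f=0$. Together these give $|\E_\mu[Df]|\le15\norm D_\mu/L$.

Since $q\le4\mu$, we have $\norm D_\mu\le2\norm{\psi-1}_q$. By \eqref{eq:close},
\[
|\ip{\psi-1}{w_*-1}_q|=|\E_\mu[D(w_*-1)]|=O(1/L)\,\norm{\psi-1}_q.
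\]
The $k$-marginal of each law in $\mathcal Q$ is at least half that of $\mu$. So $\norm{w_*-1}_q\ge\norm f_\mu/\sqrt2-O(1/L)=\Omega(1)$. Thus, unless $\norm{\psi-1}_q=0$, the cosine between $\psi-1$ and $w_*-1$ in $L^2(q)$ is $O(1/L)$ in absolute value. In either case $\norm{\psi-w_*}_q^2\ge(1-O(1/L^2))\norm{\psi-1}_q^2$.
\end{proof}

\subsection{The instances and the learner}

For both signs $b$, the numbers $\mu(\ell)$ are positive rationals, with a common denominator of $\mathrm{poly}(L)$ bits. Let $S$ be $500N^2$ times this denominator, and let $\Xset=\{1,\dots,S\}$. An instance is given by $b$ and a map $\ell:\Xset\to\Lambda$ that assigns each type $\ell'$ to exactly $S\mu(\ell')$ states. From $x$, the MDP draws the next type from the type chain and moves to a uniformly random state of that type. The data distribution and $p_0$ are uniform on $\Xset$. The ratio at $x$ is $w_*(\ell(x))$, which we also write as $w_*(x)$. The value and the bound on the mixing time are those of the type chain. Let $\Wset=\{w_*\}$.

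Given examples $(z_i,y_i)_{i\le m}$ and a bound $Y\ge3$, call a state \emph{heavy} if it occurs more than $\sqrt m$ times. The \emph{default fit} $v^0$ equals the mean label, clipped to $[1/3,3]$, at each heavy state, and equals $1$ elsewhere. It does not depend on the instance. For $\psi:\Lambda\to[-Y,Y]$, define
\[
Z_\psi=\frac1m\sum_{i:\ z_i\text{ not heavy}}\Big[(y_i-1)^2-(1+\kappa_0)(y_i-w_*(z_i))^2+\kappa_0\big(y_i-\psi(\ell(z_i))\big)^2\Big],
\]
and put $\theta=16Y^2m^{-1/4}\sqrt{\log(100N)}$. The learner returns $v^0$ if $Z_\psi\le\theta$ for some $\psi$. Otherwise it returns $w_*$.

We check Definition~\ref{def:learner}. Let $\mathcal L$ and $\hat{\mathcal L}$ be the population and empirical squared losses. Let $\mathcal U$ be the set of functions $\Xset\to[-Y,Y]$ that agree with a function of the type outside at most $\sqrt m$ states. It has a cover of radius $Y/m$ in the supremum norm with at most $(S+1)^{\sqrt m}(2m+1)^{\sqrt m+|\Lambda|}$ elements. By Hoeffding's inequality, with probability at least $1-\delta$,
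\[
\Gamma:=\sup_{v\in\mathcal U}|\hat{\mathcal L}(v)-\mathcal L(v)|=O\bigg(Y^2\sqrt{\frac{(\sqrt m+|\Lambda|)\log(Sm)+\log(1/\delta)}m}\bigg).
\]
If the learner returns $w_*$, then \eqref{eq:oracle} is trivial. Otherwise take $\psi$ with $Z_\psi\le\theta$, and let $\tilde\psi\in\mathcal U$ equal $w_*$ at heavy states and $\psi\circ\ell$ elsewhere. At each heavy state, the empirical loss of $v^0$ is at most that of $w_*$. Hence
\[
\hat{\mathcal L}(v^0)-(1+\kappa_0)\hat{\mathcal L}(w_*)+\kappa_0\hat{\mathcal L}(\tilde\psi)\le\theta.
\]
Replace $\hat{\mathcal L}$ by $\mathcal L$, at a cost of $4\Gamma$, and use $\mathcal L(v)=\mathcal L(\eta)+\norm{v-\eta}_Q^2$. Dropping the nonnegative term $\kappa_0\norm{\tilde\psi-\eta}_Q^2$ leaves
\[
\norm{v^0-\eta}_Q^2\le(1+\kappa_0)\norm{w_*-\eta}_Q^2+\theta+4\Gamma.
\]
Since $\log S\le\mathrm{poly}(L)+2\log N$, the slack and remainder are as claimed when $A$ is large enough.

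\subsection{The learner reveals nothing}

Fix $b$ and a reduction with budget $N$, and choose the map $\ell$ uniformly at random. The \emph{view} consists of the $N$ observed transitions and the reduction's random seed. The \emph{default run} is the run in which every call is answered by the default fit. Its queries and output are functions of the view. The true run coincides with it unless some query of the default run has $Z_\psi>\theta$ for all $\psi$.

We couple this with an \emph{ideal experiment}. In it, the $N$ pairs of types are i.i.d.\ as before, and the $2N$ observed states are distinct, uniformly random, and independent of the types. Every other state queried in the default run receives an independent type with law $\mu$.

To construct the coupling, realize $\ell$ through a uniformly random bijection between $\Xset$ and a fixed set of $S$ typed elements, and draw the transitions in that set. Each type has at least $500N^2$ elements, so the $2N$ draws are distinct except with probability $2/500$. When they are distinct, their names in $\Xset$ are uniform and independent of the draws. The other queried states, at most $N$ in number, correspond to draws without replacement from the unused elements. These can be coupled with independent uniform draws except with probability $3N^2/S\le3/500$. So the two experiments agree with probability at least $0.99$.

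In the ideal experiment, condition on the view. The states split into blocks of size one or two, the latter being the two ends of a transition. Types in different blocks are independent, and the type of each state has a law in $\mathcal Q$. Fix a query of the default run, with $m$ examples. If all its states are heavy, then $Z_\psi=0$. Otherwise, let $\psi$ and $q$ be given by Lemma~\ref{lem:cos} for the $n$ examples at states that are not heavy, and set $\psi=1$ off the support of $q$. This $\psi$ is determined by $b$ and the view. The coefficients of the three squares in $Z_\psi$ sum to zero, so the variance of the label given the type cancels, and
\[
\E[Z_\psi\,|\,\text{view}]=\frac nm\Big(\norm{\psi-1}_q^2-(1+\kappa_0)\norm{\psi-w_*}_q^2\Big)\le0.
\]
Each summand of $Z_\psi$ lies in $[-8Y^2,8Y^2]$, and each block accounts for at most $2\sqrt m$ summands. The squared ranges of the blocks' contributions to $Z_\psi$ thus sum to at most $512Y^4/\sqrt m$. By Hoeffding's inequality,
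\[
\Pr(Z_\psi>\theta\,|\,\text{view})\le\exp\Big(-\frac{\theta^2\sqrt m}{256Y^4}\Big)=\frac1{100N}.
\]
There are at most $N$ queries. So with probability at least $0.98$, the true output equals the output of the default run in the ideal experiment.

By \eqref{eq:facts}, the observed rewards are independent fair bits. The ideal view therefore has the same law for both signs, and so does the ideal output. For one of the signs, this output satisfies $b(\hat\rho_\pi-\frac12)\le0$ with probability at least $1/2$. For that sign, \eqref{eq:valuegap} shows that the true output has error $\Omega(1/L)$ with probability at least $0.48$. This is an average over the map $\ell$, so it holds for some fixed instance. \qed

\section{Pseudo-Code of Algorithm}\label{app:code}

\begin{algorithm}[h]
\caption{Black-box off-policy estimation by regression}
\textbf{Inputs:} transitions, a learner for $\Wset$, a bound $C$, and parameters $t,J,K,m,\phi$.
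\begin{algorithmic}[1]
\STATE $u_0\leftarrow1$
\FOR{$k=0,\dots,K-1$}
\STATE $w_k\leftarrow u_k+\phi$ and $a_0\leftarrow0$
\FOR{$j=0,\dots,J-1$}
\STATE Form $m$ fresh flow examples $(z,\xi)$ for $w_k$, as in \eqref{eq:flow}.
\STATE Let $v_j$ be the learner's fit to the labels $u_k(z)+t\xi-a_j(z)$, with $Y=2JC$.
\STATE $a_{j+1}\leftarrow a_j+v_j-u_k$
\ENDFOR
\STATE Compute $u_{k+1}$ by \eqref{eq:update}.
\ENDFOR
\STATE $\hat w\leftarrow u_K$ (Theorem~\ref{thm:main}) or $\hat w\leftarrow K^{-1}\sum_{k<K}w_k$ (Theorem~\ref{thm:onesided})
\RETURN $\hat\rho_\pi$ from \eqref{eq:rhohat}, computed on $m$ fresh transitions.
\end{algorithmic}
\end{algorithm}

\end{document}
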